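# Asymptotically sharp rank and memory bounds for Sylvester equations with positive definite HODLR coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A,B,C$ be HODLR matrices of rank $k$ on a cluster tree of depth $p$, with $A,B$ Hermitian positive definite and spectra in a common interval $[a,\kappa a]$, $\kappa\ge2$. We determine the worst-case ranks needed to approximate the solution of $AX+XB=C$ on the same tree, with relative error $\epsilon$ in the 2-norm. The results are asymptotically exact as $\epsilon\to0$, uniformly in $k$, $p$ and $\kappa$. If $h$ optimal ADI steps are needed for accuracy $\epsilon$, the largest off-diagonal rank is asymptotic to $(2p+1)kh$. This proves that a factor $\log n$ in a bound of Kressner, Massei and Robol is unavoidable, as their experiments suggested. However, the factor does not affect the memory. The mean off-diagonal rank is at most $(1+o(1))\,kh\log_2(1/\epsilon)$ for every $p$, and this is attained when $p\gg\log(1/\epsilon)$. We also show that the inverse of any invertible HODLR matrix of rank $k$ has an approximation of mean rank $k\log_2(1/\epsilon)+\mathcal O(k)$, whatever its size and condition number. This is optimal for deep trees.

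## 1. Introduction

We study the solution $X$ of the Sylvester equation
$$AX+XB=C,\tag{1.1}$$
where $A,B,C\in\mathbb C^{n\times n}$ are hierarchically off-diagonal low-rank (HODLR) matrices of rank $k$. This means that the index set is bisected recursively $p$ times, typically with $p\approx\log_2n$, and that every off-diagonal block created by a bisection has rank at most $k$. Such equations come from discretized partial differential equations and from control problems. The cost of storing $X$ in the same format limits the efficiency of every solver that returns it in this form.

Kressner, Massei and Robol [10] solve (1.1) by a divide-and-conquer method that adds low-rank corrections on each level. They deduce that $X$ is close to a matrix of HODLR rank $6khp$, where $h$ is determined by a Zolotarev problem [10, Corollary 4.3]. For positive definite $A,B$, they obtain rank $\mathcal O(k\log n)$ for bounded condition numbers and $\mathcal O(k\log^2n)$ for polynomially growing ones. They report numerical evidence that the factor $\log n$ coming from $p$ cannot be removed [10, Remark 4.4], and accordingly expect little gain from recompressing the solution.

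The existence of hierarchical approximations to $X$ goes back to Grasedyck [8]. Bounds in terms of Zolotarev numbers are given in [11, 13] for quasiseparable coefficients. They too lose a factor $p$ in our setting, because a matrix of HODLR rank $k$ can have quasiseparable rank $kp$. Inversion behaves similarly. It preserves the ranks of off-diagonal block rows, which bounds the HODLR rank of $A^{-1}$ by $kp$; see [9, 12]. This growth can be avoided by leaving the format and keeping $A^{-1}$ in factored form [2]. Ranks that stay constant on average have been observed in experiments with $\mathcal H^2$-matrices [6]. For general HODLR data in (1.1), we know of no earlier lower bound, and of no upper bound that exploits differences between the blocks.

In this work we determine how far the bound of [10] can be improved. Let $A,B$ be Hermitian with spectra in $[a,\kappa a]$, where $a>0$ and $\kappa\ge2$. We ask for $\|X-\widetilde X\|_2\le\epsilon\|X\|_2$ and put $L=\log_2(1/\epsilon)$. Let $\gamma\approx\pi^{-2}\ln2\,\ln(4\kappa)$ be the number of ADI steps per bit of accuracy, defined in (2.3). As $\epsilon\to0$, uniformly in $k,p,\kappa$, the worst-case HODLR rank needed for $\widetilde X$ is
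$$(1+o(1))\,(2p+1)\,k\gamma L.\tag{1.2}$$
Thus $6p$ can be replaced by $2p+1$ and by nothing smaller.

Memory is governed by the *mean* of the off-diagonal ranks. Under the same assumptions, its worst-case value is
$$(1+o(1))\,k\gamma\,\Phi_p(L),\qquad \Phi_p(L)=L+L^2-\frac1p\sum_{\ell=1}^p(L-\ell)_+^2,\tag{1.3}$$
where $x_+=\max\{x,0\}$. The function $\Phi_p(L)$ behaves like $(p+2)L$ for $p\ll L$ and saturates at about $L^2$ for $p\gg L$.

The table gives the consequences for fixed $k$, a fixed sufficiently small $\epsilon$, and leaves of equal size. Memory refers to the off-diagonal blocks.

| | rank in [10] | worst-case rank | memory implied by [10] | worst-case memory |
|---|---|---|---|---|
| $\kappa$ fixed | $\mathcal O(k\log n)$ | $\Theta(k\log n)$ | $\mathcal O(kn\log^2n)$ | $\Theta(kn\log n)$ |
| $\kappa=n^{\Theta(1)}$ | $\mathcal O(k\log^2n)$ | $\Theta(k\log^2n)$ | $\mathcal O(kn\log^3n)$ | $\Theta(kn\log^2n)$ |

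The reason for the saturation is that a low-rank correction is shared by $2^j$ off-diagonal blocks $j$ levels further down. It can be large in one of them, but not in most of them. Two difficulties arise in turning this into a proof. First, the corrections need not be comparable to $X$ in norm. Second, the usual bound for blockwise truncation adds up the errors of the $p$ levels. We remove this loss by a truncation theorem for arbitrary matrices whose constant does not depend on $p$. The same tools give the result on inverses stated in the abstract.

Section 2 fixes notation, and Section 3 proves the truncation theorem. Section 4 contains the upper bounds, including a mean rank $\mathcal O(kL^2)$ for non-Hermitian coefficients with separated numerical ranges. Section 5 constructs real symmetric Lyapunov equations that attain (1.2) and (1.3). Section 6 discusses limitations.

## 2. HODLR matrices and Zolotarev numbers

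We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_*$ for the nuclear norm, and $\preceq$ for the Loewner order. The number of singular values of $M$ exceeding $\delta$ is $\operatorname{rank}_\delta M$. The letter $c$ denotes absolute constants that may change from line to line.

### 2.1. The mean rank

A cluster tree $\mathcal T_p$, $p\ge1$, is a perfect binary tree of depth $p$ whose nodes are index sets. The root, on level $0$, is $\{1,\dots,n\}$, and every inner node is partitioned by its two children. A node $\tau$ on level $\ell$ has *weight* $w(\tau)=2^{-\ell}$. The *off-diagonal blocks* of $M$ on level $\ell\ge1$ are the $2^\ell$ matrices $M(\tau,\tau')$, where $\tau$ is on level $\ell$ and $\tau'$ is its sibling.

**Definition 2.1.** The *HODLR rank* of $M$ is the largest rank of an off-diagonal block. For $\delta\ge0$, put
$$\nu(M,\delta)=\frac1p\sum_{\tau\ne\text{root}}w(\tau)\operatorname{rank}_\delta M(\tau,\tau').$$
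The *mean rank* of $M$ is $\operatorname{mrk}M=\nu(M,0)$.

If all leaves have size $s$, then the dense diagonal blocks and the low-rank factors of $M$ have $ns+2np\operatorname{mrk}M$ entries in total. The mean rank is subadditive. By the Eckart–Young theorem,
$$\|M-\widetilde M\|\le\delta\quad\Longrightarrow\quad\operatorname{rank}\widetilde M(\tau,\tau')\ge\operatorname{rank}_\delta M(\tau,\tau').\tag{2.1}$$

The function in (1.3) is $\Phi_p=\frac1p\sum_{\ell=1}^p\varphi_\ell$, where
$$\varphi_\ell(L)=\int_0^L\big(1+2\min\{\ell,s\}\big)\,ds=L+2\int_0^\ell(L-s)_+\,ds .$$
The first integral shows that
$$L\,(1+\min\{\ell,L\})\le\varphi_\ell(L)\le L+L^2,\qquad\varphi_\ell(\theta L)\le\theta^2\varphi_\ell(L)\quad(\theta\ge1).\tag{2.2}$$

### 2.2. Rational approximation

For $\kappa>1$, let $Z_h$ be the $h$th Zolotarev number of $[a,\kappa a]$ and $[-\kappa a,-a]$. It does not depend on $a$. With the Grötzsch ring function $\mu$, one has [5, (3.1) and Corollary 3.2]
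$$2^{-h/\gamma}\le Z_h\le4\cdot2^{-h/\gamma},\qquad\gamma=\gamma(\kappa):=\frac{\ln2}{\pi^2}\,\mu(1/\kappa).\tag{2.3}$$
The function $\gamma$ is positive, continuous and increasing, and $\mu(1/\kappa)\sim\ln(4\kappa)$ as $\kappa\to\infty$.

Zolotarev's extremal function has the form
$$r_h(z)=\prod_{i=1}^h\frac{z-\zeta_i}{z+\zeta_i}$$
with distinct $\zeta_i\in(a,\kappa a)$. It satisfies $|r_h|\le\sqrt{Z_h}$ on $[a,\kappa a]$, with equality and alternating signs at $h+1$ points; see [1, §§50–51] and [5, Section 3].

For any rational function $r=\pi_1/\pi_2$ of degree at most $g$, division by $x-y$ gives
$$1-\frac{r(x)}{r(y)}=(x-y)\sum_{i=1}^gf_i(x)\tilde f_i(y),$$
where $\pi_2f_i$ and $\pi_1\tilde f_i$ are polynomials of degree less than $g$. Hence (1.1) implies
$$X-r(A)\,X\,r(-B)^{-1}=\sum_{i=1}^gf_i(A)\,C\,\tilde f_i(-B),\tag{2.4}$$
provided that $\pi_2(A)$ and $\pi_1(-B)$ are invertible. Here $r(-B)^{-1}$ stands for $(1/r)(-B)$. This identity underlies [5, Theorem 2.1]. In particular, if $A,B$ are Hermitian with spectra in $[a,\kappa a]$ and $C$ has rank one, then
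$$\sigma_{h+1}(X)\le Z_h\|X\|.\tag{2.5}$$

## 3. Truncation with a constant independent of the depth

Discarding the singular values up to $\delta$ in every off-diagonal block of $F$ gives mean rank $\nu(F,\delta)$ and error at most $p\delta$; see, e.g., [12, Section 3.1]. In this section we eliminate the factor $p$.

A *term* is a matrix $\pm uu^*$, $u\neq0$, together with a node $\tau$ containing the support of $u$. Its *weight* is $w(\tau)$ and its *mass* is $w(\tau)\|u\|$. The weight and mass of a finite collection of terms are obtained by summation.

The following lemma replaces many small terms by a few terms and a matrix of small norm. Its proof keeps eigenvalues away from a barrier by means of a potential function, an idea borrowed from [3].

**Lemma 3.1.** *Let $F$ be a sum of terms of total mass $\mathfrak m$, and let $\epsilon>0$. Then $F=E+F'$, where $\|E\|\le\epsilon$ and $F'$ is a sum of terms of weight at most $200\,\mathfrak m/\sqrt\epsilon$ and mass at most $200\,\mathfrak m$. Every node used by $F'$ is used by $F$.*

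*Proof.* By scaling, let $\epsilon=1$. Terms with $\|u\|>1/48$ go into $F'$ unchanged, their weight being at most 48 times their mass. We may therefore assume that $F=\sum_i\eta_iu_iu_i^*$, with $\eta_i=\pm1$, nodes $\tau_i$, and $a_i:=\|u_i\|\le1/48$.

*Auxiliary coordinates.* For every $i$ and every leaf $\lambda\subseteq\tau_i$, add a new index $(i,\lambda)$ to $\lambda$. Extend $u_i$ to a vector $v_i$ that has the entry $\sqrt{a_iw(\lambda)/w(\tau_i)}$ at each $(i,\lambda)$ and vanishes at the other new indices. Then $\|v_i\|^2=a_i^2+a_i\le2a_i$, and $F$ is a principal submatrix of $\widehat F=\sum_i\eta_iv_iv_i^*$. For a node $\omega\subseteq\tau_i$, put
$$v_i^\omega=\sqrt{\frac{w(\tau_i)}{a_iw(\omega)}}\;v_i(\omega).$$
For fixed $\omega$, the restrictions of these vectors to the new indices are orthonormal. Moreover, $\|v_i^{\tau_i}\|^2=1+a_i$.

*The potential.* We work from the leaves to the root. At any time the active nodes partition the index set. An active node $\omega$ holds a Hermitian matrix $E$ on $\omega\times\omega$ with $\|E\|<1$, and a set of pending indices $i$. Let $V$ have the columns $v_i^\omega$ with $i$ pending, and define
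$$f(E)=(I-E^2)^{-1}-I\succeq0,\qquad G=V^*V\succeq I,\qquad K=V^*f(E)V .$$
The potential of the node is
$$\chi_\omega=-\ln\det(G-K),$$
and we maintain the invariant $K\preceq G/2$. In terms of the orthonormal basis $U=VG^{-1/2}$ and $T=U^*f(E)U$, the invariant reads $T\preceq I/2$, and
$$\chi_\omega=-\ln\det G-\ln\det(I-T).$$

Let $\Psi=\sum w(\omega)\chi_\omega$, summed over the active nodes. Initially the leaves are active, with $E=0$ and all $i$ with $\tau_i\supseteq\omega$ pending. Thus $\Psi\le0$. At an active node $\omega$ we perform steps (a)–(c) for each $i$ with $\tau_i=\omega$ in turn. When two siblings are finished, we perform (d).

(a) *Insertion.* Replace $E$ by $E+\eta_ivv^*$, where $v=v_i$ lies in the range of $U$. Since $f$ is even, it suffices to treat $\eta_i=1$.

The matrices $R_\pm=(I\pm E)^{-1}$ are positive definite and have mean $I+f(E)$. Hence $U^*R_\pm U\preceq3I$. With $s=\|v\|^2\le1/24$, we obtain $v^*R_-v\le3s<1$ and $\|U^*R_-v\|^2\le9s$. In particular, the new $E$ still has norm less than one.

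The insertion decreases $R_+$ and adds $R_-vv^*R_-/(1-v^*R_-v)$ to $R_-$. The new matrix $T'$ therefore satisfies
$$T'\preceq T+yy^*,\qquad\|y\|^2\le\frac{9s}{2(1-3s)}\le12a_i\le\frac14 .$$
So $T'\preceq\frac34I$, and at most one eigenvalue of $T'$ exceeds $1/2$. Furthermore,
$$\det(I-T')\ge(1-2\|y\|^2)\det(I-T).$$
Thus $\chi_\omega$ increases by at most $4\|y\|^2\le48a_i$.

(b) *Reset.* This step is performed only if $T'e=\theta e$ with $\|e\|=1$ and $\theta>1/2$. Put $x=Ue$ and $\Pi=I-xx^*$. Record the Hermitian matrix $E-\Pi E\Pi$, which has rank at most 2 and norm at most 2, and replace $E$ by $\Pi E\Pi$.

The inverse of a compression of a positive definite matrix is dominated by the compression of its inverse. Applied to $I\pm E$, this gives $f(\Pi E\Pi)\preceq\Pi f(E)\Pi$. Since $\Pi U=U(I-ee^*)$, the new matrix $T''$ satisfies
$$T''\preceq T'-\theta ee^*\preceq I/2 .$$
The invariant is restored, and $\chi_\omega$ decreases by at least $-\ln(1-\theta)\ge\ln2$.

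(c) *Deletion.* Remove $i$ from the pending set. This replaces $G$ and $K$ by principal submatrices and preserves the invariant. By Fischer's inequality, $\chi_\omega$ increases by at most $\ln(G-K)_{ii}\le\ln(1+a_i)\le a_i$.

(d) *Merging.* Finished siblings $\omega_1,\omega_2$ have the same pending set. Replace them by their parent $\omega$, with $E=E_1\oplus E_2$. By the normalization of $v_i^\omega$,
$$G=\tfrac12(G_1+G_2),\qquad K=\tfrac12(K_1+K_2).$$
The invariant is preserved. Since $\ln\det$ is concave, $\Psi$ does not increase.

*Conclusion.* At the end only the root is active and nothing is pending, so $\Psi=0$. Adding up the changes gives
$$\ln2\sum_{\text{resets}}w(\omega)\le49\sum_iw(\tau_i)a_i=49\,\mathfrak m .$$
The matrix $\widehat F$ is the sum of the final $E$ and the recorded matrices. Restrict this identity to the original indices. Each recorded matrix then splits into at most two terms with $\|u\|\le\sqrt2$. The claim follows from $2\sqrt2\cdot49/\ln2<200$. ∎

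The terms of $F'$ may still contribute to every level below their nodes. We keep them on a fixed number of levels and apply the lemma again to what remains.

**Lemma 3.2.** *Let $F$ be a sum of terms of mass $\mathfrak m$, and let $\epsilon>0$. There is $H$ with $\|F-H\|\le\epsilon$ and $p\operatorname{mrk}H\le10^4\,\mathfrak m/\sqrt\epsilon$.*

*Proof.* Consider a term $\pm uu^*$ at a node $\tau$ on level $\ell$. If $\ell+20\le p$, let $\omega$ run through the descendants of $\tau$ on level $\ell+20$. Let $u_\omega$ be the part of $u$ supported in $\omega$, and write
$$uu^*=H'+\sum_\omega u_\omega u_\omega^* .$$
The nonzero off-diagonal blocks of $H'$ have rank one and lie inside $\tau\times\tau$, on 20 levels. So $p\operatorname{mrk}H'\le20w(\tau)$. By the Cauchy–Schwarz inequality, the new terms have mass
$$2^{-20}w(\tau)\sum_\omega\|u_\omega\|\le2^{-10}w(\tau)\|u\| .$$
If $\ell+20>p$, take $H'=uu^*$ and create no new terms. The same bounds hold.

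In round $t=0,1,\dots$, apply Lemma 3.1 with tolerance $2^{-t-1}\epsilon$ and split all terms of $F'$ in this way. Since $200\cdot2^{-10}<1/4$, the mass entering round $t$ is at most $4^{-t}\mathfrak m$. The process stops because the smallest level in use increases in each round. The errors add up to at most $\epsilon$. The signed sum $H$ of all matrices $H'$ satisfies
$$p\operatorname{mrk}H\le\sum_{t\ge0}20\cdot200\cdot4^{-t}\,2^{(t+1)/2}\frac{\mathfrak m}{\sqrt\epsilon}\le10^4\frac{\mathfrak m}{\sqrt\epsilon}.\qquad∎$$

**Theorem 3.3.** *For every cluster tree, every $F\in\mathbb C^{n\times n}$ and every $\epsilon>0$, there is $H$ with*
$$\|F-H\|\le\epsilon,\qquad\operatorname{mrk}H\le\int_0^1\nu\big(F,\,2^{-31}\epsilon t^2\big)\,dt .$$

*Proof.* Put $\delta=2^{-31}\epsilon$ and take a singular value decomposition of each off-diagonal block. Let $F_0$ be the sum of the components $\sigma xy^*$ with $\sigma\le\delta$. Then $\operatorname{mrk}(F-F_0)=\nu(F,\delta)$.

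Duplicate every index within its leaf and consider the Hermitian matrix $\left[\begin{smallmatrix}0&F_0\\F_0^*&0\end{smallmatrix}\right]$. A component on level $\ell$ contributes $u_+u_+^*-u_-u_-^*$, where $u_\pm=\sqrt{\sigma/2}\,\left[\begin{smallmatrix}x\\\pm y\end{smallmatrix}\right]$. These are two terms at a node on level $\ell-1$, of total mass $4\cdot2^{-\ell}\sqrt\sigma$.

Apply Lemma 3.2 and let $H_0$ be the $(1,2)$ block of the result. Then $\|F_0-H_0\|\le\epsilon$. Since $4\cdot10^4<2^{31/2}$, the matrix $H=F-F_0+H_0$ satisfies
$$p\operatorname{mrk}H\le\sum_{\tau\ne\text{root}}w(\tau)\sum_i\min\Big\{1,\sqrt{\sigma_i(F(\tau,\tau'))/\delta}\Big\}.$$
Finally, $\min\{1,\sqrt{\sigma/\delta}\}$ is the measure of $\{t\in[0,1]:\sigma>\delta t^2\}$. ∎

By (2.1), every such $H$ has mean rank at least $\nu(F,\epsilon)$.

## 4. A priori bounds on the ranks of $X$

In this section $A,B,C$ have HODLR rank at most $k$.

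### 4.1. The largest rank

We count the off-diagonal ranks of a rational approximation to $X$, as is done for quasiseparable matrices in [13].

**Lemma 4.1.** *Let $A,B$ be Hermitian with spectra in $[a,\kappa a]$, $a>0$. For every $h\ge1$ there is $X_h$ with $\|X-X_h\|\le Z_h\|X\|$ whose off-diagonal blocks on level $\ell$ have rank at most $(2\ell+1)kh$.*

*Proof.* Take $X_h=X-r_h(A)Xr_h(B)$, which satisfies the error bound. By (2.4) and partial fractions,
$$X_h=\sum_{i,j=1}^hc_{ij}(A+\zeta_iI)^{-1}C(B+\zeta_jI)^{-1}.$$
For $\tau$ on level $\ell$, the block row $A(\tau,\tau^c)$ has rank at most $k\ell$. Let $P$ be the orthogonal projector whose kernel is the sum of the ranges of $(A(\tau,\tau)+\zeta_iI)^{-1}A(\tau,\tau^c)$, $i=1,\dots,h$. This kernel has dimension at most $hk\ell$. The rows $\tau$ of $(A+\zeta_iI)(A+\zeta_iI)^{-1}=I$ give
$$P\,\big[(A+\zeta_iI)^{-1}\big](\tau,:)=P\,(A(\tau,\tau)+\zeta_iI)^{-1}I(\tau,:).$$
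Define $Q$ in the same way for the columns $\tau'$ of the resolvents of $B$. Then
$$PX_h(\tau,\tau')Q=\sum_iP(A(\tau,\tau)+\zeta_iI)^{-1}C(\tau,\tau')\sum_jc_{ij}(B(\tau',\tau')+\zeta_jI)^{-1}Q$$
has rank at most $hk$. Removing $P$ and $Q$ adds at most $2hk\ell$. ∎

### 4.2. The mean rank

We will regard the off-diagonal blocks of one level as diagonal blocks of a submatrix of $X$. The next lemma involves the norm of a sum but not the norms of its summands. This is what makes bounds on the individual corrections unnecessary.

**Lemma 4.2.** *Let $W=W^{\rm row}+W^{\rm col}+W^{\rm off}+W^{\rm far}$ be an $N\times N$ block matrix such that*

- *each block row of $W^{\rm row}$ has rank at most $\alpha$;*
- *each block column of $W^{\rm col}$ has rank at most $\beta$;*
- *$W^{\rm off}$ has zero diagonal blocks, and is block diagonal with respect to a partition of $\{1,\dots,N\}$ into groups of size $d$;*
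- *$W^{\rm far}$ has rank at most $\rho$.*

*Then $W_{ii}=M_i+R_i$, where*
$$\sum_i\operatorname{rank}M_i\le N(\alpha+\beta)+d\rho,\qquad\sum_i\|R_i\|_*\le4\rho\|W\| .$$

*Proof.* Choose block diagonal orthogonal projectors $P,Q$ with $PW^{\rm row}=0$ and $W^{\rm col}Q=0$, whose blocks have corank at most $\alpha$ and $\beta$, respectively. Then $PWQ=H+G$, where $H=PW^{\rm off}Q$ and $G=PW^{\rm far}Q$. Since $H_{ii}=0$, the difference $W_{ii}-G_{ii}$ has rank at most $\alpha+\beta$.

Because $\operatorname{rank}G\le\rho$, we have $\sigma_{\rho+1}(H)\le\|H+G\|\le\|W\|$. Take a singular value decomposition of $H$ group by group, and let $H'$ consist of the components with singular values larger than $\|W\|$. The ranks of $H'$ in the groups add up to at most $\rho$. Hence $\sum_i\operatorname{rank}H'_{ii}\le d\rho$.

The matrix $R=G+H'=PWQ-(H-H')$ has rank at most $2\rho$ and norm at most $2\|W\|$. Therefore $\sum_i\|R_{ii}\|_*\le\|R\|_*\le4\rho\|W\|$. Take $R_i=R_{ii}$ and $M_i=W_{ii}-G_{ii}-H'_{ii}$. ∎

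We call a pair $(g,q)$ of positive integers *admissible* if some rational function $r$ of degree at most $g$ satisfies
$$\|r(\widehat A)\|\,\|r(-\widehat B)^{-1}\|\le2^{-q}$$
whenever $\widehat A$ and $\widehat B$ are direct sums of principal submatrices of $A$ and $B$, respectively.

**Lemma 4.3.** *Let $(g,q)$ be admissible and let $L\ge1$ be an integer. For every level $\ell$,*
$$2^{-\ell}\sum_{\tau\text{ on level }\ell}\operatorname{rank}_{2^{1-L}\|X\|}X(\tau,\tau')\le\frac{kg}q\Big(\varphi_\ell(L+q)+102\,(\min\{\ell,L\}+q)\Big).$$

*Proof.* Assume $\|X\|=1$, and put $\delta=2^{-L}$ and $N=2^{\ell-1}$. Let $\mathcal I$ be the union of the left children on level $\ell$, and $\mathcal J$ the union of the right children. The $N$ diagonal blocks of $Y=X(\mathcal I,\mathcal J)$ are half of the blocks in question. The other half is treated by exchanging $\mathcal I$ and $\mathcal J$.

Let $A_m,B_m,C_m$ be obtained from $A,B,C$ by keeping only the off-diagonal blocks on level $m$. Each has rank at most $k2^m$. Let $\widehat A$ be the direct sum of the matrices $A(\tau,\tau)$ over the left children on level $\ell$, and $\widehat B$ that of the $B(\tau',\tau')$. Equation (1.1) gives
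$$\widehat AY+Y\widehat B=D(\mathcal I,\mathcal J),\qquad D=\sum_{m=1}^\ell(C_m-A_mX-XB_m).$$

Put $Y_t=r(\widehat A)^tY\,r(-\widehat B)^{-t}$, $W_t=Y_t-Y_{t+1}$ and $T=\lceil L/q\rceil$. Then
$$Y=\sum_{t=0}^{T-1}W_t+Y_T,\qquad\|W_t\|\le2^{1-qt},\qquad\|Y_T\|\le\delta .$$
By (2.4), $W_t$ is a sum of $g$ matrices, each obtained by multiplying $D(\mathcal I,\mathcal J)$ by block diagonal matrices on both sides.

For $t<T$, let $j=\min\{\ell,L-qt\}\ge1$ and split $D$ into
$$D^{\rm row}=C_\ell-\sum_{m=\ell-j+1}^\ell A_mX,\qquad D^{\rm col}=-\sum_{m=\ell-j+1}^\ell XB_m,\qquad D^{\rm off}=\sum_{m=\ell-j+1}^{\ell-1}C_m,$$
and $D^{\rm far}$, which contains all summands with $m\le\ell-j$. The induced splitting of $W_t$ satisfies the assumptions of Lemma 4.2 with
$$\alpha=(j+1)kg,\qquad\beta=jkg,\qquad d=2^{j-1},\qquad\rho=6kg\,(2^{\ell-j}-1).$$
The groups are given by the nodes on level $\ell-j$. If $j=\ell$, then $\rho=0$. Otherwise $j=L-qt$, and
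$$d\rho\le6kgN,\qquad4\rho\|W_t\|\le96\,kgN\delta .$$

For any matrices with $\|Z\|\le\delta$, one has $\operatorname{rank}_{2\delta}(M+R+Z)\le\operatorname{rank}M+\|R\|_*/\delta$. It follows that
$$\frac1N\sum_i\operatorname{rank}_{2\delta}Y_{ii}\le kg\sum_{t=0}^{T-1}\big(1+2\min\{\ell,L-qt\}\big)+102\,kg\cdot\#\{t<T:L-qt<\ell\}.$$
The integrand defining $\varphi_\ell$ is nondecreasing, so the sum is at most $\varphi_\ell(L+q)/q$. The cardinality is at most $\min\{\ell,L\}/q+1$. ∎

**Theorem 4.4.** *Let $A,B,C$ have HODLR rank at most $k$ on $\mathcal T_p$, and let $\epsilon=2^{-L}$ with real $L\ge1$.*

(a) *Let $A,B$ be Hermitian with spectra in $[a,\kappa a]$, where $a>0$ and $\kappa\ge2$. Within distance $\epsilon\|X\|$ of $X$ there is a matrix of HODLR rank at most $(2p+1)k\lceil\gamma(L+2)\rceil$. There is also one of mean rank at most $(1+c/\sqrt L)\,k\gamma\,\Phi_p(L)$.*

(b) *Let the numerical ranges of $A$ and $-B$ lie in disjoint compact convex sets $\mathcal E$ and $\mathcal F$. Within distance $\epsilon\|X\|$ of $X$ there is a matrix of mean rank at most $c_{\mathcal E,\mathcal F}\,kL^2$, where the constant depends only on the two sets.*

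*Proof.* (a) The first claim follows from Lemma 4.1 and (2.3).

For the second, take $q=\lceil\sqrt L\rceil$ and $g=\lceil\gamma(q+2)\rceil$. This pair is admissible by (2.3), since the spectra of principal submatrices stay in $[a,\kappa a]$. From $\gamma\ge\gamma(2)$ we get $g/q\le\gamma(1+c/\sqrt L)$. Lemma 4.3, applied with the integer $\lceil L\rceil+1$, and (2.2) yield
$$\nu(X,2^{-L}\|X\|)\le(1+c/\sqrt L)\,k\gamma\,\Phi_p(L)\qquad\text{for all }L\ge1 .$$

We insert this into Theorem 3.3 at the values $L_t=L+31+2\log_2(1/t)$. By (2.2), $\Phi_p(L_t)\le(L_t/L)^2\Phi_p(L)$. The claim follows from $\int_0^1(L_t/L)^2dt\le1+c/L$.

(b) The sets lie in two disjoint closed disks. So there is a Möbius function $r_0$ with $\max_{\mathcal E}|r_0|<\min_{\mathcal F}|r_0|$. The numerical ranges of $\widehat A$ and $-\widehat B$ lie in $\mathcal E$ and $\mathcal F$. By [7], $\|f(M)\|\le(1+\sqrt2)\max|f|$, with the maximum taken over the numerical range of $M$. A sufficiently high power of $r_0$ therefore shows that $(g,1)$ is admissible, with $g$ depending only on $\mathcal E,\mathcal F$. Lemma 4.3 gives $\nu(X,2^{-L}\|X\|)\le ckgL^2$, and we conclude as in (a). ∎

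### 4.3. Inverses

No spectral assumption is needed for the inverse.

**Theorem 4.5.** *Let $A$ be invertible with HODLR rank at most $k$, and let $0<\epsilon\le1/2$. There is $H$ with*
$$\|A^{-1}-H\|\le\epsilon\|A^{-1}\|,\qquad\operatorname{mrk}H\le k\big(\log_2(1/\epsilon)+53\big).$$

*Proof.* Let $X=A^{-1}$ and $L\ge1$, and use the notation from the proof of Lemma 4.3. From $AX=I$ we obtain
$$\widehat AY=-\sum_{m=1}^\ell(A_mX)(\mathcal I,\mathcal J).$$
Suppose first that $\widehat A$ is invertible. Split the sum after $m=\ell-j$, where $j=\min\{\ell,\lceil L\rceil\}$. Lemma 4.2 applies to $Y$ with $\alpha=jk$, $\beta=0$, $d=1$ and $\rho=2k(2^{\ell-j}-1)\le4kN2^{-L}$. Hence
$$\frac1N\sum_i\operatorname{rank}_{2^{-L}\|X\|}Y_{ii}\le jk+2k+16k\le k(L+19).$$

If $\widehat A$ is singular, apply this to $A+\theta I$ and let $\theta\to0$. The bound persists because its left-hand side is lower semicontinuous. Thus $\nu(X,2^{-L}\|X\|)\le k(L+19)$ for all $L\ge1$. Theorem 3.3 completes the proof, since $\int_0^12\log_2(1/t)\,dt<3$. ∎

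## 5. Equations that attain the bounds

We first construct small matrices whose singular values decay as slowly as (2.5) allows, up to a constant. We then let each level of the tree place its own copies of them in the blocks below it.

### 5.1. Cauchy matrices with slowly decaying singular values

The diagonal scaling in the next proof follows Bauer's idea for matrices with checkerboard inverses [4].

**Lemma 5.1.** *Let $\kappa'>1$, $\gamma'=\gamma(\kappa')$ and $h\ge1$. There are a diagonal matrix $\Lambda$ of size $h+1$ with entries in $[1/\kappa',1]$, a real vector $x$, and real matrices $Y=Y^T$ and $\widetilde Y$ such that:*

1. *$\Lambda Y+Y\Lambda$ has rank one, and $\Lambda\widetilde Y+\widetilde Y\Lambda=\Lambda^{1/2}xx^T$;*
2. *$\|Y\|=1$, $\|\widetilde Y\|\le60$ and $\|x\|^2\le10$;*
3. *$\sigma_{i+1}(Y)$ and $\sigma_{i+1}(\widetilde Y)$ are at least $2^{-i/\gamma'}/240$ for $0\le i\le h$.*

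*Proof.* Let $\lambda_0<\dots<\lambda_h$ be the alternation points of $r_h$ on $[1/\kappa',1]$. Put $\Lambda=\operatorname{diag}(\lambda_i)$, $\Omega=\operatorname{diag}((-1)^i)$ and $K=[1/(\lambda_i+\lambda_j)]$. Then
$$(K-Z_h\Omega K\Omega)_{ij}=\frac{1-r_h(\lambda_i)r_h(\lambda_j)}{\lambda_i+\lambda_j}=\frac{\pi_i(\lambda_j)}{\prod_l(\lambda_j+\zeta_l)}$$
with polynomials $\pi_i$ of degree less than $h$. Their divided differences of order $h$ vanish. This means that
$$K\Omega y=Z_h\Omega Ky,\qquad y_j=\frac{\prod_l(\lambda_j+\zeta_l)}{\prod_{l\ne j}|\lambda_j-\lambda_l|}>0 .$$

Put $u_i=\sqrt{y_i/(Ky)_i}$, $D=\operatorname{diag}(u)$ and $Y=DKD$, so that $\Lambda Y+Y\Lambda=uu^T$. The positive vector $v=D^{-1}y=DKy$ satisfies $Yv=v$ and $Y\Omega v=Z_h\Omega v$. Since $K$ is totally positive, the symmetric matrices $Y$ and $\Omega Y^{-1}\Omega$ have positive entries. Both have $v$ as an eigenvector. By the Perron–Frobenius theorem,
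$$\|Y\|=1,\qquad\|Y^{-1}\|=1/Z_h .$$

Next, consider any $M$ with $\Lambda M+M\Lambda=bb^T$ for a real vector $b$. Group the indices according to $\lambda_i\in(2^{-m-1},2^{-m}]$, $m\ge0$. The diagonal blocks of the equation give $\|b_m\|^2\le2^{1-m}\|M\|$.

The entries of $\Lambda^{1/4}M\Lambda^{-1/4}$ are $b_ib_j(\lambda_i/\lambda_j)^{1/4}/(\lambda_i+\lambda_j)$. Its block $(m,m')$ thus has Frobenius norm at most
$$\|b_m\|\,\|b_{m'}\|\,2^{(|m-m'|+1)/4}\,2^{\min\{m,m'\}+1}\le5\cdot2^{-|m-m'|/4}\|M\| .$$
Summing over the block diagonals gives $\|\Lambda^{1/4}M\Lambda^{-1/4}\|\le60\|M\|$. Similarly,
$$\|\Lambda^{-1/4}b\|^2\le\sum_{m\ge0}2^{1-m}2^{(m+1)/2}\|M\|\le10\|M\| .$$

Set $\widetilde Y=\Lambda^{1/4}Y\Lambda^{-1/4}$ and $x=\Lambda^{-1/4}u$. Property 1 is immediate, and the choice $M=Y$ gives property 2. The choice $M=Y^{-1}$, $b=Y^{-1}u$ gives $\|\widetilde Y^{-1}\|\le60/Z_h$. Since $\Lambda\widetilde Y^{-1}+\widetilde Y^{-1}\Lambda$ has rank one, (2.5) and (2.3) yield
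$$\frac1{\sigma_{i+1}(\widetilde Y)}=\sigma_{h-i+1}(\widetilde Y^{-1})\le\frac{60\,Z_{h-i}}{Z_h}\le240\cdot2^{i/\gamma'} .$$
The same argument applies to $Y$. ∎

### 5.2. Coupling on a single level

Consider first the tree with one index per leaf. For every node $\tau$ other than the root, choose a unit vector $\psi_\tau\in\mathbb R^{2^p}$ supported in $\tau$. For $1\le m\le p$, put
$$S_m=\sum_{\tau\text{ on level }m}\psi_\tau\psi_{\tau'}^T .$$
This matrix is symmetric and has norm one. Moreover, $S_m^2=\sum_\tau\psi_\tau\psi_\tau^T$ and $S_m^3=S_m$.

The off-diagonal blocks of $S_m$ have rank one and norm one on level $m$, and vanish on the other levels. Those of $S_m^2$ have rank at most one and vanish on the levels $\ell\le m$. We use two choices.

- *Spread.* Each $\psi_\tau$ is constant on $\tau$. Every off-diagonal block of $S_m^2$ on a level $\ell>m$ has norm $2^{m-\ell}$.
- *Concentrated.* We take $\psi_\tau=(e_1+e_2)/\sqrt2$ whenever $\tau$ contains the first two leaves, and a constant vector otherwise. The entry $(1,2)$ of $S_m^2$ is $1/2$ for every $m<p$.

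Take $\Lambda,x,\widetilde Y$ from Lemma 5.1 and $0<t\le1/4$. Define
$$A_0=\Lambda\oplus1,\qquad z=t\begin{bmatrix}\Lambda^{1/2}x\\1\end{bmatrix},\qquad A^{(m)}=I\otimes A_0+S_m\otimes zz^T .$$
The first Kronecker factor indexes the leaves. Since $z^TA_0^{-1}z\le\eta:=11t^2<1$, we have $zz^T\preceq\eta A_0$. So the spectrum of $A^{(m)}$ lies in $[(1-\eta)/\kappa',\,1+\eta]$.

**Lemma 5.2.** *There are real matrices $X_0,P,Q$ of norm at most $c/t$ such that*
$$X^{(m)}=I\otimes X_0+S_m\otimes Q+S_m^2\otimes P$$
*satisfies*
$$A^{(m)}X^{(m)}+X^{(m)}(I\otimes\Lambda)=I\otimes(A_0X_0+X_0\Lambda).$$
*Moreover, $\sigma_{i+1}(P)$ and $\sigma_{i+1}(Q)$ are at least $t^32^{-i/\gamma'}/480$ for $0\le i\le h$.*

*Proof.* The solution of $A_0Q+Q\Lambda=zx^T$ is
$$Q=t\begin{bmatrix}\widetilde Y\\x^T(I+\Lambda)^{-1}\end{bmatrix}.$$
Its column $j$ equals $x_j(A_0+\lambda_jI)^{-1}z$. Hence $z^TQ=x^T\Delta$, where $\Delta$ is diagonal with entries $z^T(A_0+\lambda_jI)^{-1}z\in[t^2/2,\eta]$. Put
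$$P=-Q\Delta,\qquad X_0=-P-\frac{zx^T}{\|z\|^2}.$$
The bounds on norms and singular values follow from Lemma 5.1 and $\|z\|\ge t$.

Now expand the left-hand side of the equation, using $S_m^3=S_m$. The coefficient of $S_m$ is
$$A_0Q+Q\Lambda+zz^T(X_0+P)=zx^T-zx^T=0 .$$
Because $\Delta$ commutes with $\Lambda$, the coefficient of $S_m^2$ is
$$A_0P+P\Lambda+zz^TQ=-zx^T\Delta+zx^T\Delta=0 .\qquad∎$$

### 5.3. Lower bounds

**Theorem 5.3.** *For every $\theta\in(0,1)$ there is $L_0$ with the following property. Let $L\ge L_0$, $k,p\ge1$ and $\kappa\ge2$. There are two Lyapunov equations $AX+XA=C$ on a tree $\mathcal T_p$ with leaves of size $kp(3\lceil\gamma L\rceil+4)$. In both, $A$ and $C$ are real symmetric of HODLR rank $k$, and $A$ is positive definite with condition number at most $\kappa$. Every $\widetilde X$ with $\|X-\widetilde X\|\le2^{-L}\|X\|$ has*

- *HODLR rank at least $(1-\theta)(2p+1)k\gamma L$ for the first equation;*
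- *mean rank at least $(1-\theta)\,k\gamma\,\Phi_p(L)$ for the second equation.*

*Proof.* Choose $t=1/L$, $h=\lceil\gamma L\rceil$ and $\kappa'=\kappa(1-\eta)/(1+\eta)$. For large $L$ we have $\kappa'>1$. For each $m$, consider the coefficient and the solution
$$A^{(m)}\oplus(I\otimes\Lambda)\oplus(I\otimes\Lambda),\qquad\begin{bmatrix}0&X^{(m)}\\(X^{(m)})^T&0\end{bmatrix}\oplus(S_m\otimes Y).$$
In all direct sums, indices that belong to the same leaf are collected in one leaf.

By Lemma 5.2, the only part of the corresponding right-hand side outside the diagonal leaf blocks is $S_m\otimes(\Lambda Y+Y\Lambda)$. So both the coefficient and the right-hand side have off-diagonal blocks of rank one on level $m$, and zero blocks on the other levels.

Let $A,C,X$ be the direct sums of $k$ copies of these data for every $m=1,\dots,p$. Then $A$ and $C$ have HODLR rank $k$, and the leaves have the stated size. The spectrum of $A$ lies in $[(1+\eta)/\kappa,\,1+\eta]$, and $\|X\|\le cL$.

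By Lemmas 5.1 and 5.2, there is an absolute constant $c_1\ge1$ such that each $M\in\{P,Q,Y\}$ satisfies
$$\sigma_{i+1}(M)\ge\frac{2^{-i/\gamma'}}{c_1L^4}\|X\|,\qquad0\le i\le h .$$
Put $L'=L-\log_2(c_1L^4)$ and $\delta=2^{-L}\|X\|$. Since $\gamma'L'\le h$, we obtain
$$\operatorname{rank}_\delta(2^{-j}M)\ge\gamma'(L'-j)_+\qquad(j\ge0).\tag{5.1}$$

For the concentrated choice, consider the block of $X$ that couples the first two leaves. Its nonzero singular values are those of $k$ copies of $Y$, $2k$ copies of $Q$, and $2k(p-1)$ copies of $P/2$. By (5.1), at least $(2p+1)k\gamma'(L'-1)$ of them exceed $\delta$.

For the spread choice, consider any off-diagonal block on level $\ell$. Its nonzero singular values are those of $k$ copies of $Y$, $2k$ copies of $Q$, and $2k$ copies of $2^{-j}P$ for each $j=1,\dots,\ell-1$. By (5.1) and (2.2), the number exceeding $\delta$ is at least
$$k\gamma'\Big(L'+2\sum_{j=0}^{\ell-1}(L'-j)_+\Big)\ge k\gamma'\varphi_\ell(L')\ge k\gamma'\,(L'/L)^2\varphi_\ell(L).$$

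As $L\to\infty$, we have $L'/L\to1$ and $\kappa'/\kappa\to1$. The function $\gamma$ is positive, continuous, and asymptotic to a multiple of $\ln\kappa$. Hence $\gamma'/\gamma\to1$ uniformly for $\kappa\ge2$. Both claims now follow from (2.1). ∎

Theorems 4.4(a) and 5.3 together give the main result.

**Corollary 5.4.** *Consider all equations (1.1) on trees of depth $p$, with arbitrary leaf sizes, such that $A,B,C$ have HODLR rank at most $k$ and $A,B$ are Hermitian with spectra in a common interval $[a,\kappa a]$, $a>0$. Let $R_{\max}$ and $R_{\rm mean}$ be the suprema, over these equations, of the least HODLR rank and the least mean rank of a matrix within distance $2^{-L}\|X\|$ of $X$. Then*
$$\frac{R_{\max}}{(2p+1)k\gamma L}\to1,\qquad\frac{R_{\rm mean}}{k\gamma\,\Phi_p(L)}\to1\qquad(L\to\infty),$$
*uniformly in $k\ge1$, $p\ge1$ and $\kappa\ge2$.*

In the examples, $n=2^pkp(3\lceil\gamma L\rceil+4)$. If $k$ and $L$ are fixed and $\ln\kappa=\mathcal O(p)$, then $p\sim\log_2n$. This gives the table in the introduction.

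**Example 5.5.** Theorem 4.5 is optimal up to the additive term. Let $A$ be the leafwise direct sum of $k$ copies of $2I+S_m$ for each $m=1,\dots,p$. It has HODLR rank $k$ and condition number 3, and $\|A^{-1}\|=1$. From $S_m^3=S_m$ we get
$$(2I+S_m)^{-1}=\tfrac12I-\tfrac13S_m+\tfrac16S_m^2 .$$

With the spread choice, every off-diagonal block of $A^{-1}$ on level $\ell$ has the singular values $1/3$ and $2^{-j}/6$, $1\le j<\ell$, each $k$ times. At least $k\min\{\ell,L-3\}$ of them exceed $2^{-L}$. If $p\ge L^2$, every approximation with error at most $2^{-L}$ therefore has mean rank at least $k(L-4)$.

With the concentrated choice, one block has $kp$ singular values of size at least $1/12$. Every approximation with error below $1/12$ then has HODLR rank at least $kp$.

## 6. Concluding remarks

For positive definite HODLR coefficients, the rank bound of [10] has the correct dependence on the depth, and the best possible factor is $2p+1$. The memory bound that follows from it is too large by a factor $\log n$ at fixed accuracy. In this setting, and for inversion, choosing the ranks block by block is asymptotically more economical than using a uniform rank.

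Our results concern approximability on the given cluster tree, and the lower bounds do not apply to reordered or factored representations. For non-Hermitian coefficients in (1.1), we have proved only the upper bound of Theorem 4.4(b).

The constant $2^{-31}$ in Theorem 3.3 has not been optimized. For trees of practical depth, ordinary truncation at $\epsilon/p$ gives a better bound, and Lemma 4.3 controls its mean rank as well. We have not given a fast algorithm that attains the mean ranks found here. It remains open whether recompression lets the divide-and-conquer method of [10] run in time proportional to the optimal memory, for fixed $k$, $\kappa$ and $\epsilon$.

## References

[1] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*, AMS, Providence, 1990.

[2] S. Ambikasaran and E. Darve, An $\mathcal O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices, *J. Sci. Comput.* 57 (2013).

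[3] J. Batson, D. A. Spielman, and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012).

[4] F. L. Bauer, Optimally scaled matrices, *Numer. Math.* 5 (1963).

[5] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017); arXiv:1609.09494.

[6] S. Börm and K. Reimer, Efficient arithmetic operations for rank-structured matrices based on hierarchical low-rank updates, arXiv:1402.5056.

[7] M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.* 38 (2017).

[8] L. Grasedyck, Existence of a low rank or $\mathcal H$-matrix approximant to the solution of a Sylvester equation, *Numer. Linear Algebra Appl.* 11 (2004).

[9] W. Hackbusch, B. N. Khoromskij, and R. Kriemann, Hierarchical matrices based on a weak admissibility criterion, *Computing* 73 (2004).

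[10] D. Kressner, S. Massei, and L. Robol, Low-rank updates and a divide-and-conquer method for linear matrix equations, *SIAM J. Sci. Comput.* 41 (2019); arXiv:1712.04349.

[11] S. Massei, D. Palitta, and L. Robol, Solving rank structured Sylvester and Lyapunov equations, *SIAM J. Matrix Anal. Appl.* 39 (2018); arXiv:1711.05493.

[12] S. Massei, L. Robol, and D. Kressner, hm-toolbox: Matlab software for HODLR and HSS matrices, *SIAM J. Sci. Comput.* 42 (2020); arXiv:1909.07909.

[13] S. Massei and L. Saluzzi, On the data-sparsity of the solution of Riccati equations with applications to feedback control, arXiv:2408.16569.
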